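# The price of a differentially private common signal in multi-agent multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent bandit problem, $M\ge2$ players share $N>M$ arms and lose reward when they collide. Tossou and Dimitrakakis (2015) asked what such players can achieve with a differentially private common signal. We answer this for Bernoulli arms when the signal is the only channel: players observe independent draws and do not detect collisions, and privacy is required of the signal rather than of the actions. For fixed $N$, known horizon $T$ and $\epsilon\le1$, we give a policy with an $\epsilon$-private signal and regret $O\big(\ln T/\Delta+\ln(2/\epsilon)/\sqrt{\epsilon\Delta}\big)$, where $\Delta$ is the gap below the $M$-th best arm. We then show that the second term is necessary up to logarithmic factors, on average over a family of instances at each scale $\Delta\gtrsim\epsilon$, once $T\ge1/(\epsilon\Delta)$. Under a uniform prior, for small $\epsilon$ and $T\ge1/\epsilon$, the optimal regret is therefore $\epsilon^{-1/2}$ up to powers of $\ln T$.

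## 1. Introduction

A stochastic bandit has $N$ arms with unknown means $\mu_1,\dots,\mu_N$, which we sort as $\mu_{(1)}\ge\dots\ge\mu_{(N)}$. In the distributed problem of Liu and Zhao (2010), each of $M$ players pulls one arm per round, and players who choose the same arm lose reward. Writing $r_{t,p}$ for the payment to player $p$ in round $t$, the regret and the gap are

$$
R_T(\mu)=T\sum_{j\le M}\mu_{(j)}-\mathbb E\sum_{t\le T}\sum_{p\le M}r_{t,p},\qquad \Delta=\mu_{(M)}-\mu_{(M+1)}.
$$

Tossou and Dimitrakakis (2015) introduced differential privacy to this problem. Their players exchange no messages and act on private statistics, and their best regret bound grows like $(\ln T/\epsilon)^{2.25}$. They close by asking what a differentially private common signal would change, and whether the non-private order of regret is attainable.

If the actions must stay private, even a single player pays order $\ln T/\epsilon$ (Shariff and Sheffet, 2018). If collisions can be used freely, they form a non-private channel that makes the signal redundant (Boursier and Perchet, 2019). We therefore study the case in which the signal is the only thing that passes between the players, and the only thing that must be private.

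The price of privacy then turns out to be $1/\sqrt{\epsilon\Delta}$, the geometric mean of the usual costs $1/\Delta$ and $1/\epsilon$. Informally, unaided co-ordination costs $\sqrt t$ over $t$ rounds, and a private signal cannot resolve differences of size $\Delta$ before $t\approx1/(\epsilon\Delta)$. Our lower bound makes this precise. Our algorithm has the signal ready at about that time, without pulling bad arms $1/(\epsilon\Delta)$ times. Its privacy term does not depend on $T$, so for fixed $N$ its $\ln T$ term has the non-private order.

Section 2 reviews earlier work and Section 3 gives the model. Section 3.1 describes a time-division rule that lets a player explore unnoticed, Section 3.2 builds the signal on it, and Section 3.3 gives the lower bound. Section 4 compares the rates and Section 5 concludes. The main text has short sketches, and the appendix has complete proofs.

## 2. Related work

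Without any communication, regret $O(\sqrt{T\ln T})$ is possible with no collisions, with high probability (Bubeck and Budzinski, 2020; Bubeck, Budzinski and Sellke, 2021). Liu and Sellke (2022) showed that regret $\tilde O(1/\Delta)$ at all gaps is then impossible, and characterised the achievable trade-offs. Our model is theirs with a signal added.

We borrow two ideas from these papers. The random splitting of the arms, the depth rule and the stable assignments in Section 3.1 are those of Bubeck, Budzinski and Sellke. We add reserved rounds and bound the cost of using them. The obstruction on a circle of instances is that of Liu and Sellke, and with no signal our lower bound is essentially an averaged form of theirs. We show how long the obstruction survives an interactive private signal, as a function of the radius of the circle.

Private single-player bandits are well understood (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019; Azize et al., 2025), and Chen et al. (2020) treat a central learner who pulls several arms. All of these protect the actions and pay at least order $1/\epsilon$. Dubey and Pentland (2020) protect the messages of co-operating agents, in a model without collisions. Our signal combines phased private elimination (Sajed and Sheffet, 2019) with amplification by secret sampling (Kasiviswanathan et al., 2011).

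**Definition 1 (Differential privacy; Dwork and Roth, 2014)** *A mechanism with output law $P_x$ on input $x$ is $(\epsilon,\delta)$-private if $P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all events $E$ and all neighbouring inputs $x,x'$. It is $\epsilon$-private if this holds with $\delta=0$.*

The definition gives $P_x(E)-P_{x'}(E)\le1-e^{-\epsilon}+\delta\le\epsilon+\delta$. Our main lower bound needs only the following consequence.

**Fact 1** *If $x$ and $x'$ are joined by $k$ neighbouring steps, then $\mathrm{TV}(P_x,P_{x'})\le k(\epsilon+\delta)$.*

## 3. Distributed multi-armed bandits with a private signal

Let $2\le M<N$ and $T\ge3$. The players know these numbers and their own indices. Player $p$ has a table $x^p\in\{0,1\}^{T\times N}$. In the stochastic problem, all entries of all tables are independent and $x^p_{t,i}$ has mean $\mu_i$.

In round $t$, player $p$ pulls an arm $a_{t,p}$ and observes $x^p_{t,a_{t,p}}$. She is paid this value if she is alone on the arm. On a shared arm, either nobody is paid, or one player chosen without regard to the draws is paid. Our results hold under both rules. Collisions and payments are not observed. The *loss* of a profile of arms is $\sum_{j\le M}\mu_{(j)}$ minus its expected payment, so the regret is the expected sum of the losses.

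The *signal* $W$ is a list of messages that everyone can read. After each round, the players in turn may append finite strings to it. A player's arms and messages may depend on her own observations, the earlier messages, a public random seed and her own secret seed. All seeds are independent.

We call the signal $(\epsilon,\delta)$-private if, for each value of the public seed, the mechanism $(x^1,\dots,x^M)\mapsto W$ satisfies Definition 1. Neighbouring inputs differ in one row of one table.

### 3.1 Time Division with Reserved Arms

We first describe how to find the best $M$ arms by repeated cuts. Draw public thresholds $\theta_1,\dots,\theta_{N-1}$ independently and uniformly from $[1/(2N),1/N]$. Start with accepted set $A_0=\emptyset$ and undecided set $B_0=[N]$. At step $d$, sort the means in $B_{d-1}$ as $v_1\ge\dots\ge v_k$, breaking ties by index. The *range* and *margin* of the step are

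$$
\lambda_d=v_1-v_k,\qquad g_d=\min_{h<k}|v_h-v_{h+1}-\theta_d\lambda_d|.
$$

Take the least $h$ with $v_h-v_{h+1}\ge\theta_d\lambda_d$, which exists because $\theta_d\le1/N$. Let $U$ consist of the first $h$ arms, and put

$$
(A_d,B_d)=\begin{cases}(A_{d-1}\cup U,\ B_{d-1}\setminus U)&\text{if }|A_{d-1}|+h<M,\\ (A_{d-1}\cup U,\ \emptyset)&\text{if }|A_{d-1}|+h=M,\\ (A_{d-1},\ U)&\text{if }|A_{d-1}|+h>M.\end{cases}
$$

The process ends in the middle case, after $D\le N-1$ steps. We call it the *path of $\mu$* and set $\lambda_{D+1}=0$. Arms outside $A_d\cup B_d$ are *dropped*.

Time is divided into *frames* of $MN$ rounds, with one round for each pair $(p,i)$ of a player and an arm. For round $(p,i)$, let $G_d$ consist of $A_d$ and the first $M-|A_d|$ arms of $B_d$, in the order that lists $i$ first and the other arms by index.

Define bijections $F_d:[M]\to G_d$ for this round as follows. At depth $0$, player $p$ has arm $i$. A player whose arm at depth $d-1$ lies in $G_d$ keeps it. All remaining choices are made in index order.

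**Lemma 2** *In round $(p,i)$, let each player $q$ be assigned the arm $F_{d_q}(q)$ on the path of $\mu$, where the depths $d_q$ differ by at most one. Allow player $p$ to switch to arm $i$. Then:*

*(a) There is no collision, whether or not she switches.*

*(b) The switch adds at most $2N(\mu_{(M)}-\mu_i)_+$ to the loss.*

*(c) If all depths are at least $\ell$, and she either does not switch or has $i\in B_\ell$, the loss is at most $M\lambda_{\ell+1}$.*

**Proof [Sketch]** Arm $i$ belongs to $p$ until it is dropped, and to nobody afterwards. It is dropped only across a gap of at least $1/(2N)$ of the current range. ∎

So each player can sample any arm without telling the others. Algorithm 1 uses this to learn the path.

> **Algorithm 1** `Local`$(L)$, for player $p$
>
> Use fresh public thresholds. Set the settled depth $s$ and the playing depth $d$ to $0$.
>
> **for** epoch $k=1,2,\dots$, with $\eta=2^{-k}$ **do**
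> 1. For $L4^k$ frames play $F_d(p)$, but pull $i$ in round $(p,i)$ for each $i\in B_s$.
> 2. Recompute the path from $(A_s,B_s)$ onwards, using the empirical means of these pulls in place of $\mu$. Call its margins $\hat g_j$.
> 3. Let $d$ be the largest depth on this path with $\hat g_j>6(d-j+1)\eta$ for all $s<j\le d$.
> 4. Raise $s$ to the largest depth $s'$ with $\hat g_j>7N\eta$ for all $s<j\le s'$.

A run is *accurate* if every mean computed in epoch $k$ has error at most $2^{-k}$, for all $k$.

**Lemma 3** *In an accurate run, the hypothesis of Lemma 2 holds in every round. The loss in the first $\tau$ frames is then at most a quantity $V_\tau$ whose only randomness comes from the thresholds, and $\mathbb EV_\tau=O(M^2N^5\sqrt{L\tau})$.*

**Proof [Sketch]** Players can be held up only by a step whose margin is $O(N\eta)$. The probability of this is inversely proportional to the range, and the resulting loss is proportional to it. ∎

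### 3.2 Private Elimination with Secret Probes

Only player 1 writes messages. She probes arms at rare secret times, so a given row of her table is unlikely to be used.

> **Algorithm 2** `Probe`$(L)$
>
> Set $S=[N]$.
>
> **for** phase $j=1,2,\dots$, with $\rho=2^{-j}$ **do**
> 1. The phase consists of $L4^j$ blocks of $b=\lceil2\rho/\epsilon\rceil$ frames each.
> 2. For each block and each $i\in S$, player 1 secretly picks a uniform frame of the block and pulls $i$ in its round $(1,i)$.
> 3. For each $i\in S$ she posts $\tilde\mu_i=(\text{sum of these observations}+Z_i)/(L4^j)$. The $Z_i$ are fresh random integers with $\mathbb P(Z_i=z)\propto e^{-\rho|z|}$.
> 4. Remove from $S$ all arms with $\tilde\mu_i<\tilde\mu_{(M)}-3\rho$, where $\tilde\mu_{(M)}$ is the $M$-th largest value just posted.
> 5. If $|S|=M$, return $S$ and its arm $i_0$ of lowest posted value.

A run is *accurate* if every value posted in phase $j$ has error at most $2^{-j}$, for all $j$. When `Probe` runs alongside `Local`, player 1 pulls $i$ in round $(1,i)$ if either routine asks her to.

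To *hold* $(S,i_0)$ means the following. In round $(p,i)$, player 1 takes $i$ if $i\in S$ and takes $i_0$ otherwise, while the others fill the rest of $S$ in index order. Probes then cause no collisions.

The full policy finds the best arms at low confidence, then holds them while checking at high confidence. This keeps $\ln T$ out of the privacy term.

> **Algorithm 3** `Private-Signal`
>
> Let $J=\lceil\log_2(1/\epsilon)\rceil+1$, $L_1=\lceil2\ln(8N^2J/\epsilon^2)\rceil$ and $L_2=\lceil2\ln(8N^2T^3)\rceil$.
>
> **Stage 1.** Run `Probe`$(L_1)$ alongside `Local`$(L_1)$ until it returns or completes $J$ phases.
>
> **Stage 2.** Run `Probe`$(L_2)$ from the beginning. If Stage 1 returned a pair, hold that pair during the first $J$ phases. For the rest of the stage, or all of it if there is no pair, run a new copy of `Local`$(L_2)$.
>
> **Stage 3.** Occupy the set returned by Stage 2.

**Theorem 4** *For $0<\epsilon\le1$, the signal of Algorithm 3 is $\epsilon$-private.*

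**Proof [Sketch]** A row enters at most one sum, and does so with probability at most $1/b$. Its effect on any likelihood is a factor of at most $1+(e^\rho-1)/b$. ∎

The signal depends on the first table only. The guarantee therefore remains $\epsilon$, with no factor $M$, when the rewards of all players in one round change together.

**Lemma 5** *Let $\Delta>0$ and $\Delta_i=\mu_{(M)}-\mu_i$. In an accurate run of `Probe`$(L)$, no optimal arm is removed, and a suboptimal arm $i$ is removed by the first phase with $5\cdot2^{-j}<\Delta_i$. It is probed $O(L/\Delta_i^2)$ times. The run lasts $O\big(L/\Delta^2+L/(\epsilon\Delta)\big)$ frames, and its output satisfies $\mu_{i_0}\le\mu_{(M)}+2\Delta$.*

**Theorem 6** *For $0<\epsilon\le1$ and every instance with $\Delta>0$, Algorithm 3 has*

$$
R_T(\mu)=O\left(M^2N^5\left[\frac{\ln(NT)}{\Delta}+\frac{\ln(N/\epsilon)}{\sqrt{\epsilon\Delta}}\right]\right).
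$$

*The probability that any collision occurs is at most $(\epsilon^2+T^{-2})/2$.*

**Proof [Sketch]** By Lemmas 2 and 5, the probes cost $O(N^2L/\Delta)$. By Lemma 3, the cost of waiting for them grows as the square root of the waiting time. ∎

### 3.3 Lower Bound for Every Private Signal

Fix $m\in[3/8,5/8]$ and $0<r\le1/8$. A *ring of radius $r$* is a family of instances $\mu(\phi)$, indexed by an angle $\phi$, with

$$
\mu_i(\phi)=m-r\cos(\phi-2\pi i/3),\qquad i=1,2,3.
$$

Arms $4,\dots,M+1$ have fixed means of at least $m+r$, and any further arms have fixed means of at most $m-2r$. For uniform $\phi$, the gap is $\sqrt3\,r\sin(\pi u/3)$ with $u$ uniform on $[0,1]$. In particular,

$$
ru\le\Delta\le3r/2.\tag{1}
$$

A profile is *good at $\phi$* if the players occupy distinct arms of $[M+1]$ and the one free arm of $[M+1]$ has mean below $m$. Otherwise it is *bad*. The players cannot travel round the ring, one move at a time, and return to their starting places through good profiles alone.

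**Lemma 7** *Let $n\ge6$ and $\phi_j=\phi_0+2\pi j/n$. Let $\mathbf a_0,\dots,\mathbf a_{Mn}=\mathbf a_0$ be profiles such that consecutive ones differ for at most one player. Then some $\mathbf a_k$ with $k<Mn$ is bad at $\phi_{\lfloor k/M\rfloor}$.*

**Theorem 8** *Consider any policy with an $(\epsilon,\delta)$-private signal, and put $\gamma=\epsilon+\delta\ge0$. For every ring of radius $r$ and every integer $H$ with $r^{-2}\le H\le T$ and $24M\gamma rH\le1$,*

$$
\frac1{2\pi}\int_0^{2\pi}R_T(\mu(\phi))\,d\phi\ \ge\ \frac1{3600}\sqrt{\frac{H}{M^3\ln(MH)}}.
$$

**Proof [Sketch]** Move the tables round the ring, one player at a time, in about $r\sqrt H$ steps that are too small to detect. Only $O(MrH)$ entries change on the way, so with probability one half the signal can be taken to stay the same throughout. Lemma 7 then forces a bad profile. The average loss per round is about $r/(r\sqrt H)$. ∎

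**Remark 9** The bound extends to policies that could observe collisions but avoid them. Suppose that colliding players see a collision flag and a shared draw, as in Tossou and Dimitrakakis (2015). Take a policy that collides with probability at most $\gamma$ on each instance of the ring, and whose signal is $(\epsilon,\delta)$-private when it is run in our model with the flag always off.

The two runs can be coupled to agree until the first collision, so their probabilities of a bad profile differ by at most $\gamma$. The proof charges $r/2$ per bad profile, so the bound falls by at most $\gamma Hr/2\le1/(48M)$. Algorithm 3 meets these conditions when $T\ge1/\epsilon$, and its analysis does not use independence between different players' draws.

## 4. Comparison of rates

In this section $c,C>0$ depend only on $N$. The first corollary shows that the privacy term of Theorem 6 is right at every scale above $\epsilon$. For $\Delta\le\epsilon$ we have $1/\sqrt{\epsilon\Delta}\le1/\Delta$, so smaller scales are governed by the non-private term, up to logarithms.

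**Corollary 10** *(a) Let $0<48M\epsilon\le r\le1/8$ and $T\ge1/(\epsilon r)$. Among policies with an $\epsilon$-private signal, the least average regret on a ring of radius $r$ lies between*

$$
\frac{c}{\sqrt{\epsilon r\ln(1/\epsilon)}}\qquad\text{and}\qquad C\left(\frac{\ln^2T}{r}+\frac{\ln(1/\epsilon)}{\sqrt{\epsilon r}}\right).
$$

*(b) Let $T\ge\epsilon^{-2}$ and $K\ge1$. Suppose that a policy with an $\epsilon$-private signal has regret at most $K(1/\Delta+1/\sqrt{\epsilon\Delta})$ on all instances. Then for each $\Delta_0$ with $\epsilon\le\Delta_0\le c/(K^2\ln^3T)$, some instance with gap at least $\Delta_0$ has regret at least*

$$
\frac{c}{K\ln^2T\,\sqrt{\epsilon\Delta_0}}.
$$

By (b), no policy can keep the guarantee of Theorem 6 and also improve on it polynomially above some gap in this range. The next corollary compares a private signal with the two alternatives.

**Corollary 11** *Let $\mu$ be uniform on $[0,1]^N$, with $0<\epsilon\le1/(768M)$ and $T\ge1/\epsilon$. The least value of $\mathbb E\,R_T(\mu)$ satisfies the following bounds.*

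| Constraint | Bayesian regret |
|---|---|
| No signal | at least $c\sqrt{T/\ln T}$ |
| Any signal, with an $\epsilon$-private sequence of joint actions | at least $c/\epsilon$ |
| $\epsilon$-private signal | at least $c/\sqrt{\epsilon\ln(1/\epsilon)}$, and at most $C\big(\ln^2T+\ln(1/\epsilon)/\sqrt\epsilon\big)$ |

For example, take $\epsilon=T^{-1/2}$ and ignore logarithms. Dropping the signal and privatising the actions each cost at least $T^{1/2}$, whereas the optimum with a private signal is $T^{1/4}$.

## 5. Conclusion and future work

When a private signal is the players' only channel, privacy costs $1/\sqrt{\epsilon\Delta}$ for a fixed number of arms, up to logarithms and in the senses of Corollary 10. In our algorithm this cost comes from co-ordinating while the signal is being prepared.

We have not optimised the powers of $M$ and $N$, and a factor $\ln^{3/2}(1/\epsilon)$ separates the two privacy terms. A policy can also do better on large gaps by doing worse on small ones, as the $\tilde O(\Delta^{-2})$ policy of Liu and Sellke does. The full set of such trade-offs with a private signal remains to be found. Finally, our lower bound does not cover players who collide on purpose and learn from it.

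## Appendix A. Collected proofs

### A.1 Proof of Lemma 2

(a) Players at the same depth have different arms. If $F_{d-1}(q)=F_d(q')$, this arm lies in $G_d$, so $q$ keeps it and $q=q'$. Thus the assigned arms are distinct.

Until $i$ is dropped it lies in $G_d$, because it is either accepted or first in the order on $B_d$. During that time $F_d(p)=i$. After it is dropped it lies in no $G_d$. So no other player is ever assigned $i$.

(b) The switch changes nothing unless $i$ is dropped at some step $d\le d_p$. In that case $F_{d-1}(p)=i\in B_{d-1}$. The arms of $A_{d-1}$ keep their holders at all later depths, so $F_{d_p}(p)\in B_{d-1}$. The switch therefore costs at most $\lambda_d$.

At step $d$, the set $A_{d-1}\cup U$ has at least $M$ arms, each with mean at least $\mu_i+\theta_d\lambda_d$. Hence $\lambda_d\le2N(\mu_{(M)}-\mu_i)$.

(c) The holders of $A_\ell$ are the same at all depths from $\ell$ on. If $i\in B_\ell$, then $F_\ell(p)=i$, so $p$ is not one of them. Thus the occupied set consists of $A_\ell$ and $M-|A_\ell|$ arms of $B_\ell$. Some optimal set has the same form, and the means in $B_\ell$ differ by at most $\lambda_{\ell+1}$. ∎

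### A.2 Proof of Lemma 3

*Stability of one step.* Take two vectors that are within $\eta$ of each other on the set being cut. Their sorted values differ by at most $\eta$. Each quantity $v_h-v_{h+1}-\theta\lambda$ therefore differs by at most $2\eta+2\eta/N\le3\eta$, and so do the margins.

If either margin exceeds $3\eta$, all these quantities have the same signs for both vectors, so both select the same $h$. One of the vectors has a gap above $3\eta$ at $h$, so both also select the same set $U$.

*Agreement between players.* We show by induction that after the epoch with precision $\eta$, each player's path agrees with that of $\mu$ up to her playing depth, and all her settled steps have $g_j>6N\eta$.

Her new steps up to the playing depth have $\hat g_j>6\eta$, so by stability they are steps of the true path. Her playing depth is at least her new settled depth, since $6(N-1)<7N$. Her newly settled steps have $g_j>(7N-3)\eta\ge6N\eta$. Older settled steps keep this property because $\eta$ decreases. This completes the induction.

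Now let some player have playing depth $d$. Then

$$
g_j>6(d-j)\eta+3\eta\qquad\text{for all }j\le d.
$$

For her previously settled steps this follows from $g_j>6N\eta$, and for the others it follows from line 3 of Algorithm 1. By stability, any other player makes the true cut at each of her unsettled steps $j\le d-1$, and finds $\hat g_j>6(d-j)\eta$. Her depth is therefore at least $d-1$.

*Loss.* Let $\ell\le D$ be the largest depth with $g_1,\dots,g_\ell>8N\eta$. It is determined by $\mu$, $\eta$ and the thresholds. Since $(8N-3)\eta\ge7N\eta$, every player has settled depth at least $\ell$. In the next epoch she explores only arms of $B_\ell$, so Lemma 2(c) bounds the loss per round by $M\lambda_{\ell+1}$.

The thresholds $\theta_1,\dots,\theta_{d-1}$ determine whether step $d$ exists, as well as $B_{d-1}$ and $\lambda_d$. If $\lambda_d>0$, the event $g_d\le8N\eta$ confines $\theta_d$ to fewer than $N$ intervals of length $16N\eta/\lambda_d$. The density of $\theta_d$ is $2N$. Hence

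$$
\mathbb E\lambda_{\ell+1}\le\sum_{d<N}\mathbb E\big[\lambda_d\,\mathbb I\{d\le D,\ g_d\le8N\eta\}\big]\le32N^4\eta.
$$

So our bound on the loss per round in epoch $k+1$ has mean at most $32MN^42^{-k}$. For $k=0$, the trivial bound $M$ has this property too. If frame number $f$ lies in epoch $k+1$, then $f\le\frac{16}3L4^k$, so $2^{-k}=O(\sqrt{L/f})$. Let $V_\tau$ be the sum of these bounds over the $MN$ rounds of each frame $f\le\tau$. ∎

### A.3 Proof of Theorem 4

The earlier messages determine the timetable of the current phase and the set $S$. Given these, each posted value depends only on fresh secret choices, fresh noise and the entries of $x^1$ at the chosen positions. This is so whatever `Local` does, because probes are always carried out and collisions do not alter observations.

The probability of a given signal is thus a product with one factor per posted value. Row $t$ of $x^1$ lies in at most one phase and belongs to one pair $(p,i)$, so it affects at most one factor. The other tables affect none.

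Consider that factor, and condition on the choices in all blocks except the one containing $t$. Let $\alpha_f$ be the probability of the posted value when frame $f$ of this block is chosen, and let $\bar\alpha$ be the average of the $b$ values $\alpha_f$.

Changing the row replaces one $\alpha_f$ by some $\alpha'_f$. All the sums involved differ by at most one, so $\alpha'_f\le e^\rho\min_{f'}\alpha_{f'}$. The new average is therefore at most

$$
\bar\alpha+\frac{e^\rho-1}{b}\min_{f'}\alpha_{f'}\le\Big(1+\frac{2\rho}b\Big)\bar\alpha\le e^\epsilon\bar\alpha.
$$

Averaging over the other blocks completes the proof. ∎

### A.4 Proof of Lemma 5

While $S$ contains the optimal arms, accuracy gives $|\tilde\mu_{(M)}-\mu_{(M)}|\le\rho$. An arm is then removed if $\Delta_i>5\rho$, and only if $\Delta_i>\rho$. By induction, the optimal arms are never removed.

A suboptimal arm takes part in phase $j$ only if $2^j\le10/\Delta_i$. Summing $L4^j$ over these phases bounds its probes. The first $j$ phases last at most

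$$
\tfrac43L4^j+4L2^j/\epsilon\tag{2}
$$

frames, and $2^j\le10/\Delta$ for every phase that is run. This bounds the duration.

When the routine returns, the arm of rank $M+1$ has been removed, so the final $\rho$ is below $\Delta$. Also $\tilde\mu_{i_0}=\tilde\mu_{(M)}$, which gives $\mu_{i_0}\le\mu_{(M)}+2\rho$. ∎

### A.5 Proof of Theorem 6

Put $\Psi=1/\Delta+1/\sqrt{\epsilon\Delta}$. Since $2/\epsilon\le2^J\le4/\epsilon$, (2) shows that $J$ phases last at most $L4^{J+1}\le64L/\epsilon^2$ frames. In particular, Stage 1 completes at most $J$ epochs.

*Accuracy.* By Hoeffding's inequality, a mean computed by `Local` misses its tolerance with probability at most $2e^{-2L}$. For a posted value, the sampling error and the noise each exceed $\rho/2$ in absolute value with probability at most $2e^{-L/2}$.

Call a stage accurate if all runs within it are. By a union bound, Stage 1 is inaccurate with probability at most $4N^2Je^{-L_1/2}\le\epsilon^2/2$. Given Stage 1, Stage 2 is inaccurate with probability at most $4N^2Te^{-L_2/2}\le T^{-2}/2$. By Lemmas 2(a) and 3, collisions occur only in inaccurate stages. This proves the last claim of the theorem.

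*Inaccurate stages.* If Stage 1 is inaccurate, charge $M$ for each round of Stage 1 and of the holding period. The expected charge is at most

$$
\frac{\epsilon^2}2\cdot M^2N\cdot\frac{64(L_1+L_2)}{\epsilon^2}=32M^2N(L_1+L_2).
$$

If Stage 2 is inaccurate, charge $MT$, which contributes at most $M$ in expectation. After an accurate Stage 2, Stage 3 has no loss.

*Probes.* In the rounds not yet charged, holding has no loss and probes of optimal arms add nothing. A probe of a suboptimal arm adds at most $2N\Delta_i$ alongside `Local`, by Lemma 2(b). During holding it adds $\mu_{i_0}-\mu_i\le3\Delta_i$. By Lemma 5, all these probes cost $O(N^2(L_1+L_2)/\Delta)$.

*Runs of `Local`.* Apply Lemma 3 with $\tau$ equal to the deterministic bound on the duration in Lemma 5. An accurate stage with parameter $L$ then contributes $O(M^2N^5L\Psi)$ in expectation. For Stage 2 this also holds conditionally on Stage 1, because the thresholds are fresh.

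If $\Delta\le3\epsilon$, then $\Psi=O(1/\Delta)$. If $\Delta>3\epsilon$, then $5\cdot2^{-J}<\Delta$, so an accurate run of `Probe` returns within $J$ phases. An accurate Stage 2 then uses `Local` only if Stage 1 was inaccurate. This has probability at most $\epsilon^2/2$, and $\epsilon^2\Psi\le2/\Delta$. In both cases, Stage 2 contributes $O(M^2N^5L_2/\Delta)$.

*Total.* We have shown that

$$
R_T=O\big(M^2N^5(L_1\Psi+L_2/\Delta)\big),\qquad L_1=O(\ln(N/\epsilon)),\qquad L_2=O(\ln(NT)).
$$

If $\Delta\ge\epsilon$, then $\Psi\le2/\sqrt{\epsilon\Delta}$ and the theorem follows. If $\Delta<\epsilon$, then $\Psi\le2/\Delta$. In that case, either $T\le1/\Delta$ and trivially $R_T\le M/\Delta$, or $T>1/\epsilon$ and $L_1=O(\ln(NT))$. ∎

### A.6 Proof of Lemma 7

Suppose that all the profiles are good. Then $\mathbf a_{Mn}$ is also good, at $\phi_n=\phi_0+2\pi$. The free arm of $\mathbf a_k$ has mean below $m$, so it lies in $\{1,2,3\}$. There is a unique integer $z_k$, congruent to it modulo 3, with

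$$
|\phi_{\lfloor k/M\rfloor}-2\pi z_k/3|<\pi/2.
$$

Consecutive angles differ by at most $\pi/3$. Hence $\frac{2\pi}3|z_{k+1}-z_k|<\frac{4\pi}3$, that is, $|z_{k+1}-z_k|\le1$. Since $z_{Mn}=z_0+3$, the free arm changes an odd number of times.

Give the free arm to a dummy player, so that each profile becomes a permutation of $[M+1]$. At most one real player moves in each step, and she can move only to the free arm. So the permutation stays the same when the free arm does, and changes by a transposition otherwise. An odd number of transpositions cannot lead from $\mathbf a_0$ back to $\mathbf a_0$. ∎

### A.7 Proof of Theorem 8

It suffices to prove the bound for each value of the public seed, so fix one. Fix also a round $t\le H$ and an angle $\phi_0$. Put

$$
\Lambda=2\ln(MH),\qquad n=\big\lceil42r\sqrt{MH\Lambda}\,\big\rceil,\qquad\phi_j=\phi_0+2\pi j/n.
$$

Since $H\ge r^{-2}\ge64$, we have $1\le\Lambda\le MH$ and $42\le n\le43r\sqrt{MH\Lambda}$. Let $E_j$ be the event that the profile in round $t$ is bad at $\phi_j$.

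*Step 1: a bad profile loses at least $r/2$.* With a collision, at most $M-1$ arms pay, so the loss is at least $\mu_{(M)}\ge1/4$. If the arms are distinct and one lies outside $[M+1]$, the loss is at least $\mu_{(M)}-(m-2r)\ge r$. Otherwise the free arm has mean at least $m$, while $\mu_{(M+1)}\le m-r/2$. The loss is the difference of these two means.

*Step 2: given the signal, the players act independently.* This is the rectangle property of communication protocols. Let $P_x$ be the law of the run on fixed tables $x$, and let $w$ be a possible list of messages before round $t$.

The list $w$ occurs exactly when each player, shown the preceding messages of $w$, writes her own part of $w$. For player $p$, this is a condition on her secret seed that involves only $w$ and $x^p$. The seeds therefore remain independent given $w$. Hence the profile in round $t$ has a conditional law of the form $\prod_p\kappa_p(\cdot\mid w,x^p)$.

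*Step 3: a closed chain of tables.* Take independent uniform variables $u^p_{t',i}$ on $[0,1]$, and define

$$
x^p(\phi)_{t',i}=\mathbb I\{u^p_{t',i}\le\mu_i(\phi)\}\qquad\text{for }t'<t.
$$

Later rows are irrelevant, and we set them to zero. For $k=jM+q$ with $0\le q<M$, let $x_k$ give the table $x^p(\phi_{j+1})$ to players $p\le q$ and the table $x^p(\phi_j)$ to the others. Then $x_{Mn}=x_0$.

Fix the uniform variables, and fix $w$ with $\min_kP_{x_k}(w)>0$. For each player $p$ and each $j$ modulo $n$, independently draw an arm from $\kappa_p(\cdot\mid w,x^p(\phi_j))$. Assemble profiles $\mathbf a_k$ from these arms just as $x_k$ was assembled from the tables.

By Step 2, $\mathbf a_k$ has the law of the profile in round $t$ under $P_{x_k}(\cdot\mid w)$. The profiles always satisfy the hypothesis of Lemma 7, so

$$
\sum_{k<Mn}P_{x_k}(E_{\lfloor k/M\rfloor}\mid w)\ge1.
$$

Multiply by $\min_kP_{x_k}(w)$ and sum over $w$. Since $\min_ky_k\ge y_0-\sum_k(y_k-y_{k+1})_+$ for any real sequence, we get

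$$
\sum_{k<Mn}P_{x_k}(E_{\lfloor k/M\rfloor})\ \ge\ \sum_w\min_kP_{x_k}(w)\ \ge\ 1-\sum_{k<Mn}\sum_w\big(P_{x_k}(w)-P_{x_{k+1}}(w)\big)_+.
$$

By Fact 1, the double sum is at most $\gamma$ times the total number of entry changes along the chain. Only entries of arms 1, 2 and 3 change, and there are at most $3MH$ of them. Each changes $\sum_j|\mu_i(\phi_{j+1})-\mu_i(\phi_j)|\le4r$ times in expectation.

Let $Q_k$ be the law of the run on $x_k$, averaged over the uniform variables. We obtain

$$
\sum_{k<Mn}Q_k(E_{\lfloor k/M\rfloor})\ge1-12M\gamma rH\ge\tfrac12.\tag{3}
$$

*Step 4: change of measure.* Up to the choice of arms in round $t$, $Q_{jM}$ is the law of the run on the instance $\mu(\phi_j)$. For $k=jM+q$, the law of the tables under $Q_k$ differs from that under $Q_{jM}$ in at most $3MH$ independent Bernoulli entries. Their parameters lie in $[1/4,3/4]$ and differ by at most $\sigma=2\pi r/n$. By the choice of $n$, $MH\sigma^2\le1/(43\Lambda)$.

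Let $Y$ be the log-likelihood ratio of the tables, of $Q_k$ against $Q_{jM}$. Under $Q_k$, each entry contributes a term with mean at most $16\sigma^2/3$, because $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$. The two possible values of this term differ by at most $16\sigma/3$, because the logit function has derivative at most $16/3$ on $[1/4,3/4]$.

Thus $\mathbb EY\le16MH\sigma^2\le1$, and Hoeffding's inequality gives

$$
Q_k(Y>2)\le\exp\Big(-\frac3{128MH\sigma^2}\Big)\le e^{-\Lambda}.
$$

It follows that $Q_k(E_j)\le e^2Q_{jM}(E_j)+e^{-\Lambda}$. Also $Mne^{-\Lambda}\le43/(8H)\le1/4$. Substituting in (3),

$$
\frac1n\sum_{j<n}Q_{jM}(E_j)\ge\frac1{4e^2Mn}.
$$

*Step 5: summation.* Average over a uniform $\phi_0$, sum over $t\le H$ and apply Step 1. Later rounds have non-negative loss, so the average regret is at least

$$
\frac{Hr}{8e^2Mn}\ge\frac1{344\sqrt2\,e^2}\sqrt{\frac H{M^3\ln(MH)}}.
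$$

Finally, $344\sqrt2\,e^2<3600$. ∎

### A.8 Proof of Corollary 10

(a) Take $H=\lfloor1/(24M\epsilon r)\rfloor$. The assumptions give $r^{-2}\le H\le T$ and $MH\le\epsilon^{-2}$, so Theorem 8 yields the lower bound. For the upper bound, combine Theorem 6 with $R_T\le MT$ and (1), and use

$$
\int_0^1\min\{T,1/u\}\,du=1+\ln T,\qquad\int_0^1u^{-1/2}\,du=2.
$$

(b) Let $\beta=C_0K^2\ln^3T$, where $C_0\ge48M$ is chosen below, and take a ring of radius $r=\beta\Delta_0$. If the constant in the hypothesis on $\Delta_0$ is small enough, then $r\le1/8$. By (a), the average regret is at least $c_1/\sqrt{\epsilon r\ln T}$.

By (1), instances with gap below $\Delta_0$ have $u<1/\beta$. Using $r\ge\beta\epsilon$, their contribution to the average is at most

$$
\int_0^{1/\beta}\left(\min\Big\{MT,\frac K{ru}\Big\}+\frac K{\sqrt{\epsilon ru}}\right)du\le\frac{C_1K\ln T}{\sqrt{\epsilon r\beta}}.
$$

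Here $c_1$ and $C_1$ depend only on $N$. For $C_0\ge(2C_1/c_1)^2$, this is at most half of the lower bound on the average. Some instance with gap at least $\Delta_0$ therefore has regret at least $c_1/(2\sqrt{\epsilon\beta\Delta_0\ln T})$, as claimed. ∎

### A.9 Proof of Corollary 11

The variables $(m,r,\phi)$ are, up to scaling, cylindrical coordinates for $(\mu_1,\mu_2,\mu_3)$. Consider the event that $m\in[3/8,5/8]$ and $r\in[1/16,1/8]$, that arms $4,\dots,M+1$ have means above $3/4$, and that all later arms have means below $1/8$. Its probability is bounded below in terms of $N$.

On this event, conditioning on everything except $\phi$ gives the uniform law on a ring. Theorem 8 with $\gamma=0$ and $H=T$ proves the first row. With $\gamma=\epsilon$ and $H=\lfloor1/(3M\epsilon)\rfloor\ge256$, it proves the lower bound in the third row.

For the upper bound, a union bound over pairs of arms gives $\mathbb P(\Delta\le y)\le N^2y$. Hence $\mathbb E\Delta^{-1/2}\le C$ and $\mathbb E\min\{T,1/\Delta\}\le C\ln T$. Now apply Theorem 6 together with $R_T\le MT$.

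For the second row, let $t\le1/(M\epsilon)$. The profile in round $t$ depends on at most $1/\epsilon$ rows in all. On any tables, each profile therefore has at least $e^{-1}$ times its probability on the all-zero tables. Under the prior, every fixed profile has expected loss at least

$$
\sum_{j\le M}\frac{N+1-j}{N+1}-\frac M2=\frac{M(N-M)}{2(N+1)}.
$$

Summing over these rounds gives $c/\epsilon$. ∎
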